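\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Rigidity of High-Degree Polynomial Trajectories\\ from Sparse Generic Distance Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distances between $N$ points that move in $\R^d$ along polynomial trajectories of degree $P$ are encoded in a real polynomial Gram matrix. In this paper, we ask which samples of these distances determine the trajectories up to congruence. We assume that the trajectories are generic, that each sample is taken at its own generic time, that no pair is sampled more than $m$ times, and that $P\ge d^2\max\{4d,30m\}$. The number of points and the sampling pattern are otherwise arbitrary. Under these assumptions we give a complete answer in every dimension $d\ge2$. Samples are independent exactly when they satisfy a Laman-type count, and they determine the trajectories exactly when they involve every point and form a connected count matroid with more than one element. Both conditions can be checked in polynomial time. We also prove the independence criterion, with no bound on $m$, for all $P$ in the plane and for constant velocities in $\R^3$.
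\end{abstract}

\section{Introduction}

Localization of moving points from distances is needed in robotics and in mobile sensor networks \cite{RV,JAH,PDS}. Under a polynomial trajectory model, Tabaghi, Dokmani\'c and Vetterli \cite{TDV} split the task into completing a polynomial Gram matrix from scattered samples and factoring it. Tabaghi and Dokmani\'c \cite{TD} study the second step, and ask when the completed Gramian has a real spectral factor. The first step raises a more basic question: \emph{which samples suffice?} The experiments in \cite{TDV} show that motion can be recovered from measurements that are too sparse to localize the points at any one time. Identifiability is known in particular situations, such as two agents \cite{JAH} or one trajectory among known anchors \cite{PDS}. We know of no criterion for a general network.

For static points this question is the subject of rigidity theory. In the plane, generic rigidity is decided by the count of Pollaczek-Geiringer and Laman \cite{PG,Lam}, and generic uniqueness by the theorem of Jackson and Jord\'an \cite{JJ}. The count fails for $d\ge3$. A more intricate characterization of rigidity in $\R^3$ was obtained very recently \cite{JT}, and we know of none for $d\ge4$. Counts do work in all dimensions for rigid bodies joined by bars \cite{Tay,CJW}, which is the closest precedent for our result. A trajectory, however, is not a rigid body. Its shape is unknown, and all the bars attached to it end on one polynomial curve.

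In this paper, we show that sufficiently rich motion restores a Laman-type theorem in every dimension, for rigidity and for uniqueness. We require generic trajectories, generic asynchronous sampling times, and a degree that is large compared with the dimension and with the number of samples per pair. The threshold does not depend on the size of the network. The key step is to show that every minimal dependent set of samples determines the motion of the points that it involves. As a consequence we find the exact number of samples needed in a large network. We conclude with two cases of low degree and a conjecture about the remaining range.

\subsection{Notation}

Throughout, $d\ge2$, $L=P+1$, $D=dL$, and $\cS$ is the space of complex polynomials of degree at most $P$. A \emph{motion} is a matrix $X(t)=[x_1(t),\dots,x_N(t)]$ of $N\ge2$ real trajectories of degree at most $P$ in $\R^d$. Motions are \emph{congruent} if $x'_v(t)=Ux_v(t)+u(t)$ for all $v$, with $U\in O(d)$ constant and $u$ polynomial. We identify a polynomial with its row of coefficients. Thus $x_v$ is a $d\times L$ matrix, $X$ is a $d\times LN$ matrix, and $x_v(\tau)=x_v\phi(\tau)$ with $\phi(\tau)=(1,\tau,\dots,\tau^P)^T$.

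A \emph{schedule} is a loopless multigraph on the points, with edge set $E$ and a real time $t_e$ for each edge. For $e=vw$ we write $x_e=x_v-x_w$, and similarly $z_e$ for $z\in\cS^N$. Let $Q_{e,\tau}$ be the symmetric matrix with $zQ_{e,\tau}z'^T=z_e(\tau)z'_e(\tau)$, and put $Q_e=Q_{e,t_e}$. The \emph{sample} on $e$ is
\[
\|x_e(t_e)\|^2=\tr(XQ_eX^T).
\]
We always assume that the data are \emph{generic}: the coefficients of $X$ and the times $t_e$ are algebraically independent over $\Q$. This excludes a set of measure zero.

A set of edges is \emph{independent} if the matrices $XQ_e$, which are the gradients of the samples up to a factor, are linearly independent. This defines a matroid, whose rank we denote by $r$ and whose minimal dependent sets are called \emph{circuits}. A schedule \emph{determines} $X$ if every motion with the same samples is congruent to $X$. It is \emph{rigid} if this holds for all motions near $X$.

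\section{Uniqueness of factors and of realizations}

We first collect the known facts that we use. Let $\cA$ be a linear space of complex symmetric $LN\times LN$ matrices. We say that $X'$ \emph{agrees with $X$ on $\cA$} if $\tr(X'\Omega X'^T)=\tr(X\Omega X^T)$ for all $\Omega\in\cA$. A \emph{stress} is a matrix $\Omega\in\cA$ with $X\Omega=0$. Put
\[
\psi(a)=\sum_{i=1}^a\min\{i,d\}.
\]
This is the dimension of the variety of symmetric $a\times a$ matrices of rank at most $d$. It equals $da-\binom d2$ for $a\ge d-1$.

\begin{itemize}
\item Fact 1: If a real polynomial matrix $A(t)$ with $d$ rows has rank $d$ at every complex $t$, then every real polynomial factor of $A(t)^TA(t)$ with $d$ rows is $UA(t)$ for a constant $U\in O(d)$; compare \cite{EL}. Indeed, such a factor has the same kernel as $A$ over $\R(t)$, and $A$ has a polynomial right inverse. So the factor is $U(t)A(t)$ with $U(t)$ polynomial and orthogonal, hence bounded and constant. The hypothesis holds for generic $A$ with more than $d$ columns. In particular, on $d+2$ or more points, the pairwise distance functions determine a generic motion.

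\item Fact 2 \cite{AR}: A set of edges on $n$ points has rank at most $\psi(L(n-1))$, with equality if and only if it is rigid on those points.

\item Fact 3 \cite{Con}: Suppose that $\cA$ is defined over a field over which $X$ is generic. If $X'$ agrees with $X$ on $\cA$, then $X'\Omega=0$ for every stress $\Omega$. To see this, let $f$ be the map that lists the traces for a basis of $\cA$. The point $f(X)=f(X')$ is a generic, hence smooth, point of the closure of the image. Its tangent space is the image of $df_X$ and contains the image of $df_{X'}$.

\item Fact 4: A simple graph of average degree at least $4k$ has a $k$-connected subgraph \cite{Mad}. The edge lengths of a $d(d+1)$-connected graph determine a generic static configuration in $\R^d$ up to congruence \cite{Vil}.
\end{itemize}

\subsection{Differences between moving and static points}

Two rigid static frameworks in $\R^3$ that share two points can rotate about the line through them. This hinge is the standard reason why counting fails. If $L\ge d$, the relative trajectory of two generic moving points spans $\R^d$, so two shared points leave no freedom at all.

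Motion also brings new ambiguities. One distance function does not determine a relative trajectory, because spectral factors without the rank hypothesis of Fact 1 are not unique. For example, $t+i$ and $t-i$ have the same Gramian. Moreover, rigid clusters can share single points and rotate about them. Our proof has to control both effects.

\section{Main results}

Call a set of edges \emph{sparse} if each of its nonempty subsets $E'$ satisfies
\begin{equation}\label{eq:count}
|E'|\le d(P+1)\big(|V(E')|-1\big)-\binom d2,
\end{equation}
where $V(E')$ is the set of endpoints of $E'$. For $P=0$ and $d=2$ this is Laman's condition. By Fact 2, independent sets are sparse whenever $L\ge d-1$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $m\ge1$ and
\begin{equation}\label{eq:degree}
P\ge d^2\max\{4d,\,30m\}.
\end{equation}
Consider a generic motion and a schedule with generic times in which no pair of points is sampled more than $m$ times.
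\begin{enumerate}
\item[(a)] A set of edges is independent if and only if it is sparse. In particular, the schedule is rigid if and only if it contains a sparse set of $d(P+1)(N-1)-\binom d2$ edges.
\item[(b)] The schedule determines the motion if and only if it has no isolated point, it has at least two edges, and any two edges lie in a common minimal non-sparse set.
\end{enumerate}
\end{theorem}

The theorem follows from two propositions, which are proved in Appendices \ref{app:circuit} and \ref{app:necessity}.

\begin{proposition}\label{prop:circuit}
Under the hypotheses of Theorem \ref{thm:main}, every circuit determines the motion of its endpoints.
\end{proposition}

\begin{proposition}\label{prop:necessity}
Let $L>\binom d2+2$, with no bound on the number of samples per pair. If a schedule with generic times determines a generic motion, then its matroid is connected.
\end{proposition}

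\begin{proof}[Proof of Theorem \ref{thm:main}]
A circuit $C$ is rigid on its endpoints by Proposition \ref{prop:circuit}. By Fact 2, $|C|-1$ equals the right side of \eqref{eq:count} for $E'=C$, so $C$ is not sparse. This proves (a), and shows that circuits are the minimal non-sparse sets.

The condition in (b) is necessary by Fact 2 and Proposition \ref{prop:necessity}. Conversely, assume the condition, fix an edge $e_0$, and let $X'$ have the same samples as $X$. Every point is an endpoint of a circuit through $e_0$. On each such circuit $x'_v=Ux_v+u$. Since $x_{e_0}$ has rank $d$, the endpoints of $e_0$ determine $U$ and $u$. So the same $U$ and $u$ work for all points.
\end{proof}

\begin{remark}
The count \eqref{eq:count} lies in the range of the pebble game \cite{LS}. Rigidity, and through fundamental circuits also uniqueness, can therefore be decided in deterministic polynomial time. Theorem \ref{thm:main} covers the bandlimited model of \cite{TDV} as well. The substitution $t=\tan(\vartheta/2)$ turns trigonometric polynomials of degree $P'$ in $\vartheta$ into polynomials of degree $P=2P'$, and multiplies each sample by a known factor.
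\end{remark}

Interpolating the whole Gramian takes $(2P+1)\binom N2$ samples. We can now say how many are really needed.

\begin{corollary}
Let $P\ge d^2\max\{4d,30\}$ and $N\ge2d(P+1)$. The least number of samples at generic times that determine a generic motion is
\[
d(P+1)(N-1)-\binom d2+1 .
\]
It is attained by a schedule that samples each pair at most once.
\end{corollary}

\begin{proof}
The lower bound follows from Fact 2 and Proposition \ref{prop:necessity}. For the upper bound we need a simple graph on $N$ points that is a minimal non-sparse set. For $N=2D$, delete $\binom d2-1$ edges from the complete graph. This works because $D(n-1)-\binom n2\ge D-1\ge\binom d2$ for $2\le n<2D$. To pass from $N$ to $N+1$, delete an edge $vw$ and join a new point to $v$, $w$ and $D-1$ other points. The total grows by $D$, and every proper subset of the points still satisfies \eqref{eq:count}.
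\end{proof}

\section{A Conjecture about Low Degrees}

The bound \eqref{eq:degree} is large: in $\R^3$ it reads $P\ge270m$. The next result, proved in Appendix \ref{app:low}, suggests that much less is needed. It concerns independence only.

\begin{proposition}\label{prop:low}
Let $d=2$ and $P\ge0$, or let $d=3$ and $P=1$. For a generic motion and any schedule with generic times, a set of edges is independent if and only if it is sparse.
\end{proposition}

A squared distance has $2P+1$ coefficients, so further samples of the same pair are always dependent. For $d\ge3$, this number is at most the two-point bound in \eqref{eq:count} exactly when $2P+1\ge d$. We expect no other obstruction in that range, but we have not proved this.

\begin{conjecture}
Let $2P+1\ge d$. For generic data, a set of edges is independent if and only if it is sparse and contains at most $2P+1$ samples of each pair.
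\end{conjecture}

\section{Conclusion}

For generic polynomial trajectories sampled at generic times, with degree large compared with the dimension and the number of samples per pair, we characterized rigidity and uniqueness by one counting condition. By Fact 1, for $N\ge d+2$ this also tells us exactly when the samples determine the centered Gramian among those with a real $d$-row spectral factor of degree at most $P$. The main open cases are low degrees, densely sampled pairs, and samples that share a time. The last of these includes static rigidity.

\appendix

\section{Key technical lemmas}

The first lemma uses the fact that a generic time is as good as all times, in the spirit of generic points on flats \cite{Lov}.

\begin{lemma}\label{lem:time}
Let $\cA$ be defined over a field $\kk$ over which $X$ and $t_e$ are jointly generic. Suppose that $XQ_e\in X\cA$. Then $XQ_{e,\tau}\in X\cA$ for all $\tau$. If moreover $X'$ agrees with $X$ on $\cA+\C Q_e$, then $\|x'_e(t)\|^2=\|x_e(t)\|^2$ for all $t$.
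\end{lemma}

\begin{proof}
Write $Q_{e,\tau}=\sum_j\tau^jQ^{(j)}$ with rational matrices $Q^{(j)}$. The space $X\cA$ is defined over $\kk(X)$, and $t_e$ is transcendental over this field. Hence $XQ^{(j)}\in X\cA$ for all $j$, which is the first claim.

Let $f$ list the traces for a basis of $\cA$ over $\kk$, and put $g_j(X)=\tr(XQ^{(j)}X^T)$. By the Jacobian criterion, $g_j$ satisfies a polynomial equation over $\kk[f]$ whose leading coefficient is a nonzero function. This coefficient does not vanish at $X$, and $f(X')=f(X)$. So every $g_j(X')$ is algebraic over $\kk(X)$. The equation $\sum_j(g_j(X')-g_j(X))t_e^j=0$ now forces $g_j(X')=g_j(X)$ for all $j$.
\end{proof}

The \emph{shared stress kernel} \cite{GHT} is the space $\cK$ of all $z\in\cS^N$ with $z\Omega=0$ for every stress $\Omega$. It contains the rows of $X$. The next lemma is a form of the classical linearity of Gauss fibers; see \cite{GHT,Gar} for its use in rigidity.

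\begin{lemma}\label{lem:gauss}
Let $\cA$ be defined over a field over which $X$ is generic. If $\Psi\in\cA$ satisfies $X\Psi z^T=0$ for all $z\in\cK$, then $z\Psi z'^T=0$ for all $z,z'\in\cK$.
\end{lemma}

\begin{proof}
The space of stresses and the space $\cK$ have constant dimension near $X$. So a basis $\Omega_a$ of the stresses, and any $z\in\cK$, extend to holomorphic functions of $X$. The rows of $X\Psi$ annihilate $\cK$, hence $X\Psi=\sum_a\Delta_a\Omega_a$ for some matrices $\Delta_a$. Let $\dot\Omega_a\in\cA$ be the derivative of $\Omega_a$ in the direction $\Delta_a$. Differentiating $X\Omega_a=0$ gives $\Delta_a\Omega_a+X\dot\Omega_a=0$. Therefore $\Psi+\sum_a\dot\Omega_a$ is a stress, and it annihilates $\cK$. Differentiating $z\Omega_a=0$ and multiplying by $z'^T$ gives $z\dot\Omega_az'^T=0$. The claim follows.
\end{proof}

The third lemma is where we use that the trajectories are polynomials. Products of spaces of polynomials denote linear spans.

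\begin{lemma}\label{lem:lift}
Let $P\ge4d^3$, and let $y_1,\dots,y_d\in\cS$ have algebraically independent coefficients over $\Q$.
\begin{enumerate}
\item[(i)] The products $y_iy_j$, $i\le j$, are linearly independent.
\item[(ii)] If a subspace $\mathcal E\subseteq\cS$ of dimension $\kappa\le2d$ contains the $y_i$ and satisfies $\mathcal E\cdot\mathcal E=\sum_iy_i\mathcal E$, then $\kappa=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) one example suffices. Take the monomials with exponents $i+2di^2$, $0\le i<d$, whose pairwise sums are distinct.

For (ii), extend $y$ to a basis $(y,z)$ of $\mathcal E$. It parametrizes a curve in $\PP^{\kappa-1}$, with coordinates $(\eta,\zeta)$. The relation $y_1y_2=y_2y_1$ gives $\dim\mathcal E\cdot\mathcal E<d\kappa\le2d^2$. Hence there are fewer than $2d^2$ times such that a quadric contains the curve as soon as it contains the points at these times. Let $\kk$ be the algebraic closure of the field generated by the coordinates of these points. Then $\trdeg_\Q\kk<4d^3$.

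The intersection of the quadrics through the curve is defined over $\kk$. Let $Z$ be an irreducible component of it that contains the curve. By hypothesis, each $\zeta_a^2$ equals an element of the ideal $(\eta)$ on $Z$. So $Z$ misses the subspace $\eta=0$, and the projection $\pi:Z\to\PP^{d-1}$ is finite.

The pairs $(y',z')\in\cS^\kappa$ whose values lie in the affine cone over $Z$ form a closed cone, on which $y'=0$ implies $z'=0$. Its image $\mathcal Y\subseteq\cS^d$ is therefore a closed cone, defined over $\kk$. Since $y\in\mathcal Y$, this cone has a component of codimension at most $\trdeg_\Q\kk<P$. It thus contains a nonzero element of every linear subspace of dimension $P$. For independent $a,b\in\C^d$, we apply this to
\[
\{\,g(t)(a+tb):\ \deg g<P\,\}.
\]
We find that $\pi$ has a section over every line of $\PP^{d-1}$. In particular, $\pi$ is onto.

By Bertini's theorem \cite[Theorem 3.3.1]{Laz}, the preimage of a general line is irreducible, so it equals the image of the section. (For $d=2$ the preimage is $Z$ itself.) Hence $\pi$ is finite and birational. As $\PP^{d-1}$ is normal, $\pi$ is an isomorphism. Each $\zeta_a$ is a section of $\pi^*\mathcal O(1)$, so it equals a linear form in $\eta$ on $Z$. Since $(y,z)$ is a basis, there can be no $z_a$.
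\end{proof}

\section{Proof of Proposition \ref{prop:circuit}}\label{app:circuit}

We may assume that the schedule is itself a circuit without isolated points. Let $X'$ be a motion with the same samples as $X$. A \emph{block} is a maximal set $Y$ of at least two points on which $X'$ is congruent to $X$. The matrix $U_Y\in O(d)$ of this congruence is unique, because every $x_v-x_w$ has rank $d$. If distinct blocks $Y,Y'$ share a point, then $U_Y\neq U_{Y'}$ by maximality. In particular, they share only one point. An edge that lies in no block is a \emph{bar}. We suppose that no block contains all the points and derive a contradiction.

\subsection*{A minimal load}

A \emph{load} consists of a force $F_{Yv}\in\C^{d\times L}$ for each incidence $v\in Y$ and a scalar $\omega_e$ for each bar, such that
\begin{align}
&\sum_{v\in Y}F_{Yv}=0\quad\text{and}\quad\sum_{v\in Y}F_{Yv}x_v^T\ \text{ is symmetric}&&\text{for each block }Y,\label{eq:block}\\
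&\sum_{Y\ni v}F_{Yv}+\sum_{\text{bars }e=vw}\omega_e(x_v-x_w)\phi(t_e)\phi(t_e)^T=0&&\text{for each point }v.\label{eq:point}
\end{align}
The dependence $\sum_e\omega_eXQ_e=0$ of the circuit gives a load, by collecting the terms inside each block. This load is nonzero. Otherwise there would be no bars and the edges of a single block would be dependent, so that block would contain the whole circuit.

Choose a nonzero load with minimal support. Discard the bars and incidences outside this support, and the blocks and points that are left without any. The remaining incidences are the \emph{arcs} of a bipartite graph $\Gamma$, whose nodes are the remaining blocks and points. From now on a block consists of its neighbors in $\Gamma$. Let $h$ be the number of remaining bars and $B$ the set of their endpoints. Every node outside $B$ has degree at least two in $\Gamma$.

Let $\Sigma$ be the space of loads on the remaining arcs and bars, and put $s=\dim\Sigma\ge1$. By minimality, a nonzero element of $\Sigma$ is nonzero on every arc and bar. In particular, $s\le D$ if there is an arc.

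Let $\cA_Y$ be the space of all symmetric forms that depend only on the differences $z_v-z_w$ with $v,w\in Y$. Let $\cA$ be spanned by the $\cA_Y$ and by the $Q_e$ of the bars. Then $X'$ agrees with $X$ on $\cA$.

Every load in $\Sigma$ comes from a stress in $\cA$. Indeed, fix $v_0\in Y$ and let $A=[x_v-x_{v_0}]$ and $F=[F_{Yv}]$, with $v$ ranging over $Y\setminus\{v_0\}$. By \eqref{eq:block}, $FA^T$ is symmetric. If $R$ is a right inverse of $A$, then
\[
W=RF+F^TR^T-RFA^TR^T
\]
is symmetric and $AW=F$. This gives $\Omega_Y\in\cA_Y$ such that $X\Omega_Y$ lists the forces $F_{Yv}$. By \eqref{eq:point},
\begin{equation}\label{eq:stress}
\Omega=\sum_Y\Omega_Y+\sum_{\text{bars }e}\omega_eQ_e
\end{equation}
is a stress.

\subsection*{Step 1: Forces at joints are rank deficient}

A \emph{joint} is a point outside $B$ of degree two in $\Gamma$. Let $v$ be a joint in the blocks $Y$ and $Y'$, so that $F_{Y'v}=-F_{Yv}$. Fact 3 gives $X'\Omega=0$, and $X'\Omega_Y=U_YX\Omega_Y$. At $v$ this reads
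\[
(U_Y-U_{Y'})F_{Yv}=0 .
\]
Since $U_Y\ne U_{Y'}$, the force at a joint has rank at most $d-1$, for every load in $\Sigma$.

\subsection*{Step 2: A point of $B$ lies in at least three blocks or meets more than $L$ bars}

Let $e$ be a bar. Let $\cA_e$ be spanned by the $\cA_Y$ and by the other bars. It is defined over the field generated by the other times. Since $\omega_e\ne0$ in \eqref{eq:stress}, Lemma \ref{lem:time} applies to $\cA_e$. Hence
\begin{equation}\label{eq:alltimes}
\|x'_e(t)\|^2=\|x_e(t)\|^2\quad\text{for all }t\text{ and every bar }e.
\end{equation}
Moreover, the space $\bar\cA=\cA_e+\operatorname{span}_\tau Q_{e,\tau}$ contains, for each $\tau$, a stress in $Q_{e,\tau}+\cA_e$. Let $\cK$ be the shared stress kernel of $\bar\cA$, and put $\cK_e=\{z_e:z\in\cK\}$.

Suppose that an endpoint $w$ of $e$ lies in at most two blocks and meets at most $L$ bars. We first show that $\dim\cK_e\le2d$. If a linear form in the differences on $Y$ vanishes on the rows of $X$, then its square is a stress in $\cA_Y$. So each $z\in\cK$ coincides on $Y$, up to a translation, with $\alpha_Y(z)X$ for a unique row vector $\alpha_Y(z)\in\C^d$.

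Assume that $\alpha_Y(z)=0$ for the blocks that contain $w$. Let $\tau$ differ from the times of the other bars at $w$, of which there are at most $P$. Choose $z'\in\cS^N$ supported at $w$, vanishing at those times and nonzero at $\tau$. Every form in $\cA_e$ vanishes on the pair $(z,z')$. Evaluating a stress in $Q_{e,\tau}+\cA_e$ on this pair gives $z_e(\tau)=0$. As $\tau$ varies we get $z_e=0$. Thus $z_e$ is a linear function of at most two vectors $\alpha_Y(z)$, and $\dim\cK_e\le2d$.

Every linear functional $\ell$ on polynomials of degree at most $2P$ is a combination of evaluations. So the form $(z,z')\mapsto\ell(z_ez'_e)$ lies in $\bar\cA$. Let $y_1,\dots,y_d$ be the components of $x_e$. By Lemma \ref{lem:gauss}, if $\ell$ vanishes on $\sum_iy_i\cK_e$, then it vanishes on $\cK_e\cdot\cK_e$. These two spaces are therefore equal. By Lemma \ref{lem:lift}(ii), $\cK_e$ is spanned by the $y_i$.

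By \eqref{eq:alltimes}, $X'$ agrees with $X$ on $\bar\cA$. Its rows lie in $\cK$ by Fact 3, so $x'_e=Ux_e$ for a constant real matrix $U$. By \eqref{eq:alltimes} and Lemma \ref{lem:lift}(i), $U$ is orthogonal. Then $e$ lies in one of the original blocks, which is a contradiction.

\subsection*{Step 3: There are few bars}

The simple graph formed by the bars has no $d(d+1)$-connected subgraph. To see this, note that $X(\tau)$ is a generic static configuration for every rational $\tau$. By \eqref{eq:alltimes} and Fact 4, all distances on such a subgraph would be the same for $X$ and $X'$ at rational times, hence at all times. By Fact 1, the subgraph would lie in one of the original blocks. Fact 4 now gives
\[
h\le2d(d+1)m|B|\le3d^2m|B|.
\]
Let $q$ be the number of points of $B$ with degree at most two in $\Gamma$. By Step 2, $qL\le2h$. Since $L\ge30d^2m$, we get $q\le|B|/5$.

Let $\sigma$ be the sum of $\deg-2$ over the nodes of $\Gamma$ of degree at least three. Then $|B|-q\le\sigma$, so $|B|\le5\sigma/4$ and $q\le\sigma/4$. The cycle rank $c$ of $\Gamma$ is at least $1+\frac12\sum(\deg-2)\ge1+\frac12(\sigma-2q)$, where the sum runs over all nodes. Therefore
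\begin{equation}\label{eq:few}
h\le\tfrac{15}4d^2m\sigma,\qquad c-1\ge\tfrac14\sigma .
\end{equation}

Call a node \emph{special} if it lies in $B$ or has degree at least three. A component of $\Gamma$ without special nodes is a cycle that carries a load by itself, so by minimality it is all of $\Gamma$. This happens exactly when $\sigma=0$, and we then declare one point of the cycle special. The arcs split into \emph{chains}: paths, possibly closed, with special ends and no special interior node. Let $p$ be their number. If $\sigma=0$, then $p=1$. Otherwise $2p\le3\sigma+2q$, and so
\begin{equation}\label{eq:chains}
p\le\tfrac74\sigma .
\end{equation}

\subsection*{Step 4: Counting the parameters of a load}

We now count pairs of a motion and a load from the side of the load, much as one does for parallel drawings \cite{Whi}. Let $\kk$ be generated over $\Q$ by the times and by the coefficients of the special points. Choose a load $\Lambda\in\Sigma$ of transcendence degree $s$ over $\kk(X)$. All arcs of a chain $\gamma$ carry the same force $F_\gamma$, up to sign. Let $\rho_\gamma\ge1$ be its rank.

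\emph{Lower bound.} In each chain, select all interior blocks except the last, and let $n_\gamma\ge0$ be the number selected. A selected block is a pair $\{v,w\}$, where $w$ comes later in the chain and is a joint. Replacing each such $x_w$ by $y=x_w-x_v$ is a triangular change of the coordinates of the nonspecial points. By \eqref{eq:block}, $F_\gamma y^T$ is symmetric. The map $y\mapsto F_\gamma y^T-yF_\gamma^T$ has image $\operatorname{im}F_\gamma\wedge\C^d$, of dimension $\rho_\gamma(2d-\rho_\gamma-1)/2$. So each selected block imposes this many linear equations over $\kk(\Lambda)$ on its own group of coordinates. Computing $\trdeg_\kk\kk(X,\Lambda)$ in two ways gives
\begin{equation}\label{eq:lower}
\trdeg_\kk\kk(\Lambda)\ge s+\sum_\gamma n_\gamma\frac{\rho_\gamma(2d-\rho_\gamma-1)}2 .
\end{equation}

\emph{Upper bound.} Regard the chains as edges between special nodes, and take a spanning forest $T$ that maximizes $\sum_{\gamma\in T}\rho_\gamma$. Both ends of each bar are special. Hence, by \eqref{eq:point} and the first part of \eqref{eq:block}, the scalars $\omega_e$ and the forces outside $T$ determine $\Lambda$ over $\kk$. A force of rank $\rho$ has $\rho(d-\rho)+L\rho$ parameters.

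For $1\le j\le d$, let $\Gamma_j$ be the union of the chains with $\rho_\gamma\ge j$, and let $c_j$ be its cycle rank. Then $c_1=c$. By the greedy algorithm, $T$ contains a spanning forest of each $\Gamma_j$, so $\sum_{\gamma\notin T}\rho_\gamma=\sum_jc_j$. It follows that
\begin{equation}\label{eq:upper}
\trdeg_\kk\kk(\Lambda)\le h+\frac{d^2}4p+L\sum_{j=1}^dc_j .
\end{equation}

Let $s_j\le s$ be the dimension of the space of loads supported on $\Gamma_j$, with all $\omega_e=0$. The circulations on $\Gamma_j$ with values in $\C^{d\times L}$ form a space of dimension $Dc_j$. Such a circulation is a load if it satisfies $\binom d2$ linear equations for each block. A chain contains at most $n_\gamma+3$ blocks, including its ends. Dividing the resulting inequality by $d$, we obtain
\begin{equation}\label{eq:cycles}
Lc_j\le\frac{s_j}d+\frac{d-1}2\sum_{\gamma:\,\rho_\gamma\ge j}(n_\gamma+3).
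\end{equation}

\emph{Comparison.} Substitute \eqref{eq:cycles} into \eqref{eq:upper}, use $s_j\le s$ for $j<d$, and compare with \eqref{eq:lower}. This gives
\[
\frac sd+\sum_\gamma n_\gamma\frac{\rho_\gamma(d-\rho_\gamma)}2\le h+\frac{s_d}d+\Big(\frac{d^2}4+\frac{3d(d-1)}2\Big)p .
\]
If $n_\gamma>0$, then $\gamma$ contains a joint, and Step 1 gives $\rho_\gamma(d-\rho_\gamma)\ge d-1$. By \eqref{eq:cycles} with $j=1$, the left side is then at least $Lc-\frac32(d-1)p$. Hence
\begin{equation}\label{eq:final}
Lc\le h+\frac{s_d}d+2d^2p .
\end{equation}

If $\sigma=0$, then $h=0$, $c=p=1$, and the only chain contains a joint. So $\Gamma_d$ is empty and $s_d=0$. Then \eqref{eq:final} says that $L\le2d^2$. If $\sigma>0$, we use $s_d\le s\le D$ together with \eqref{eq:few} and \eqref{eq:chains} to get
\[
\tfrac14L\sigma\le L(c-1)\le\big(\tfrac{15}4m+\tfrac72\big)d^2\sigma ,
\]
and so $L\le29d^2m$. Both conclusions contradict \eqref{eq:degree}. \qed

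\section{Proof of Proposition \ref{prop:necessity}}\label{app:necessity}

We adapt Hendrickson's circle argument \cite{Hen}. The static counterpart of the proposition is proved in \cite{GGJ}. Remove translations by setting $x_N=0$, so that $X\in\R^{d\times M}$ with $M=L(N-1)$. The schedule is rigid, so $r(E)=\psi(M)=dM-\binom d2$. Suppose that $E$ splits into nonempty sets $E_1,E_2$ with $r(E)=r(E_1)+r(E_2)$, and write the sampling map as $f=(f_1,f_2)$. Consider the compact set
\[
Z=\{X':\ \|X'\|=\|X\|,\ f_1(X')\in\R f_1(X),\ f_2(X')\in\R f_2(X)\},
\]
where matrices carry the Frobenius norm.

We claim that neither $f_1$ nor $f_2$ vanishes on $Z$. Suppose that $f_2(X')=0$. The rows of $X'$ then lie in the space $\mathcal N$ of vectors $z$ with $z_e(t_e)=0$ for all $e\in E_2$. Its dimension $a$ satisfies $1\le a<M$, and $r(E_2)\le\psi(M-a)$. If also $f_1(X')=0$, the same reasoning gives $r(E)\le\psi(M-1)$, which is false. So a multiple of $X'$ has the same image under $f_1$ as $X$. Thus $f_1(X)$ lies in the closure of $f_1(\mathcal N^d)$, which has dimension at most $\psi(a)$ and is defined over the field of the times. Over this field $f_1(X)$ has transcendence degree $r(E_1)$. Hence
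\[
r(E)\le\psi(a)+\psi(M-a)<\psi(M),
\]
a contradiction. The case $f_1(X')=0$ is symmetric.

Consequently, $Z$ is the intersection of a sphere with the fiber through $X$ of the map $g=([f_1],[f_2])$ to a product of projective spaces. By additivity of the ranks, the complex image of $f$ is dense in a product of two cones. So the image of $g$ has dimension $r(E)-2$. The point $g(X)$ is generic in this image. By generic smoothness, $dg$ has its maximal rank $r(E)-2$ along the whole fiber. The fiber is invariant under scaling, so $Z$ is a compact manifold of dimension $\binom d2+1$.

Every $X'\in Z$ has rank $d$, since otherwise $df_{X'}$ would have rank at most $(d-1)M<r(E)-2$. Thus $O(d)$ acts freely, and $Z/O(d)$ is a union of circles. Consider the function $\lambda=\|f_2\|/\|f_1\|$ on it. If a tangent vector to $Z$ at $X$ is annihilated by $d\lambda$, then $df$ maps it to a multiple of $f(X)$. By rigidity it is an infinitesimal rotation plus a multiple of $X$, and tangency to the sphere removes the second term. So $X$ is a regular point of $\lambda$ on its circle, and $\lambda$ takes the same value at another point $X'$ of that circle. A multiple of $X'$ has the same samples as $X$ and is not congruent to $X$. \qed

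\section{Proof of Proposition \ref{prop:low}}\label{app:low}

By Fact 2, it suffices to show that a circuit $C$ is not sparse. We may assume that $C$ has no isolated points. Its graph is connected. Call $\dot X$ a \emph{flex} if $x_e(t_e)^T\dot x_e(t_e)=0$ for all $e\in C$.

\emph{The plane.} Let $X\Omega=0$, with $\Omega=\sum\omega_eQ_e$, be the dependence of $C$. The sampling map has constant rank near $X$, so a flex is tangent to a curve of motions with the same samples. Fact 3 gives $\dot X\Omega=0$. Write $\dot x_e(t_e)=\theta_eJx_e(t_e)$, where $J$ is the rotation by a right angle. Then $(\theta_e\omega_e)$ is another dependence, so all $\theta_e$ are equal.

Consider the hyperplane of flexes on which this common value is zero. Given $e\in C$, choose another edge $e'\in C$. The hyperplane is cut out by the flex equations of $C\setminus\{e\}$ and by $\dot x_{e'}(t_{e'})=0$. It is thus defined over a field over which $t_e$ is transcendental. Its elements satisfy $\dot x_e(t_e)=0$, hence $\dot x_e=0$. So the hyperplane consists of translations. It follows that $|C|-1=2L(|V(C)|-1)-1$, and $C$ is not sparse.

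\emph{Constant velocities in space.} We first show that the equations $x_e(t)^T\dot x_e(t)\equiv0$, taken over the edges of a Laman graph on $n$ points, leave only the six translations and three rotations. They then have rank $6n-9$, that is, three per edge. The statement is clear for a single edge, and we use induction along a Henneberg construction \cite{Lam}.

For generic $y,y'$ of degree one, $y\times y'$ has degree two and coprime entries. So no nonzero vector of degree at most one is orthogonal to both. This settles the addition of a point of degree two. If a new point $w$ subdivides an edge $ab$ and is joined to a third point $v$, specialize to $x_w=(x_a+x_b)/2$. The equations on $wa$ and $wb$ imply the one on $ab$. After subtracting a translation and a rotation, $\dot X$ vanishes on the old points. Then $\dot x_w$ is orthogonal to $x_a-x_b$ and to $x_v-x_w$, so it is zero. The rank can only grow when we return to a generic motion.

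Let $G$ be the simple graph underlying $C$, and let $r_2$ be its rank in the planar rigidity matroid. By Lemma \ref{lem:time}, the span of the $XQ_e$, $e\in C$, contains $XQ_{e,\tau}$ for all $e\in C$ and all $\tau$. A planar independent set extends to a Laman graph, so $|C|>r(C)\ge3r_2$. By \cite{LY}, the edges of $G$ split into classes, on $n_i$ points each, with $r_2=\sum_i(2n_i-3)$. Some class therefore carries more than $6n_i-9$ edges of $C$, which violates \eqref{eq:count}. \qed

\end{document}
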